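# Shaping Endogenous Transport: A Conic Law for Deadline Erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fast–slow communication, the resource spent on a fast signal also drives the flow that carries a slow molecular message. We ask how that flow should be distributed in time. The setting is one-dimensional drift diffusion to an absorbing receiver, with a spatially uniform drift fixed in advance, no free baseline flow, and a bound on the time integral of the squared drift. For every deadline and every energy, we give an explicit waveform whose probability of missing the deadline is within a factor of five of the infimum over all waveforms. Its displacement curve is a line or an arc of an ellipse, parabola, or hyperbola. Steady flow alone has no such guarantee. For fixed $\nu>1$ and large normalized deadline $\theta$, the least energy that achieves erasure probability $\theta^{-\nu/2}$ is $\frac12z_\nu^2\log\theta+O(1)$, where $z_\nu$ is the largest zero of a parabolic cylinder function. Attaining it forces the flow to be close to a $t^{-1/2}$ relaxation. At a fixed deadline and large advective distance $d$, shaping improves on steady flow by a factor of order $d^{-7/4}e^{\kappa\sqrt d}$, with an explicit Airy constant $\kappa\approx2.16$.

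## I. Introduction

A transmitter that pays for transport must decide when to pay. It can push hard at the moment of release, hold a steady flow, or keep some effort for the molecules that lag behind. These schedules may cost the same energy and leave very different fractions of the payload undelivered.

Varshney [1] introduced an architecture in which a fast information stream and a slow molecular stream share a resource, and the fast process sets the drift of the slow one. Its analysis rests on the probability of arrival before a deadline at a constant Péclet number. The motivating flows, which follow the wounding of a plant, are transient [2]. If the shared resource is energy, the time course of the flow is a design variable, and constant drift is only one choice.

Constant drift gives the inverse-Gaussian channel [3]. Time-varying electric fields have been designed through surrogate costs and numerical search [4], [5]. The closest engineering work is that of Chou *et al.* [6], who impose the same quadratic energy constraint as we do. They treat a spherical receiver, approximate the drift by its time average, and optimize a surrogate for the hitting probability. For a prescribed pulsatile drift, Lee [7] characterizes the one-dimensional hitting law by a Volterra equation. We know of no earlier bound on the erasure probability that holds for all waveforms of a given energy and is tight to a universal constant.

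In probabilistic terms, a waveform is a moving boundary for Brownian motion. Parabolic cylinder functions govern square-root boundaries [8]. Airy functions govern parabolic boundaries [9], [10] and related slowly varying problems [11], [12]. Derivatives of crossing probabilities with respect to the boundary are also available [13]. These results concern a given boundary or its perturbations, whereas our question is extremal.

We answer it in three steps. First, we construct a family of waveforms with conic displacement curves and prove upper and lower bounds that match to an absolute constant. Second, we derive sharp laws for long deadlines and for large energies. In both limits the loss of steady flow is unbounded. Third, we locate the allocation that maximizes the slow rate when the deadline is long and the coupling is strong.

Several tools are classical. The change of frame is of the kind studied by Alili and Patie [14]. Combining a change of measure with Jensen's inequality for moving boundaries goes back at least to Novikov [15]. We use Prékopa's theorem that marginals of log-concave functions are log-concave [16]. One step is a relative of the Sobolev inequality with exponent $-2$ in [17], and we prove the version needed.

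## II. Slow Communication with a Shaped Flow

### A. Waveforms and energy

Let $L$ be the distance to the receiver, $D$ the diffusivity, and $T$ the deadline. As in [1], we measure length in units of $L$ and time in units of $L^2/D$. The deadline becomes $\theta=DT/L^2$, and a drift velocity $v$ becomes the Péclet number $p=vL/D$.

A *waveform* is a deterministic function $p\in L^2[0,\theta]$, of either sign. Write $U=\sqrt2\,W$, where $W$ is standard Brownian motion. The distance from the molecule to the receiver is

$$X_t=1-\int_0^tp(\tau)\,\mathrm d\tau+U_t, \tag{1}$$

and the erasure probability is

$$\varepsilon[p]=\mathbb P\{X_t>0\text{ for all }t\le\theta\}. \tag{2}$$

The *energy* of $p$ is $\|p\|^2=\int_0^\theta p^2\,\mathrm dt$. In physical units it equals $D^{-1}\int_0^Tv^2\,\mathrm dt$, so it is proportional to viscous or ohmic dissipation. We study

$$\varepsilon^*(\theta,E)=\inf\{\varepsilon[p]:\|p\|^2\le E\}. \tag{3}$$

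Suppose that a fast allocation $a\in[0,\Gamma]$ supplies transport energy $E=\eta a$, and that the fast rate depends only on $a$. For the distinguishable-token channel of [1], with $\beta$ bits per token, the supremum of the slow rate over waveforms is

$$S(a)=\beta(\Gamma-a)\,[1-\varepsilon^*(\theta,\eta a)]. \tag{4}$$

### B. Steady flow

The steady flow of energy $E$ has Péclet number $\bar p=\sqrt{E/\theta}$ and advective distance

$$d=\bar p\,\theta=\sqrt{E\theta}.$$

Integrating the inverse-Gaussian density [3] gives its erasure probability:

$$\varepsilon_{\rm st}(\theta,E)=\frac{e^{\bar p/2}}{\sqrt{4\pi\theta}}\int_1^\infty u^{-3/2}e^{-1/(4\theta u)-Eu/4}\,\mathrm du\;\asymp\;\frac{e^{\bar p/2-E/4}}{\sqrt\theta\,(1+E)}. \tag{5}$$

Here $\asymp$ denotes equality up to bounded factors. In (5) it holds uniformly for $\theta$ bounded away from zero.

**Proposition 1 (Where steady flow suffices).** *For all $\theta,E>0$, we have $1-\varepsilon^*\le2(1-\varepsilon_{\rm st})$. If $d<2$, then also*

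$$\varepsilon^*\ge(1-d/2)\,\varepsilon_{\rm st}. \tag{6}$$

*Proof.* If $\|p\|^2\le E$, then $\int_0^tp\le\sqrt{Et}\le d$. Arrival therefore requires $\min_{t\le\theta}U_t\le d-1$. By reflection, this has probability at most $2\,\mathbb P\{U_\theta\le d-1\}$. The event $U_\theta\le d-1$ forces arrival under steady flow, which proves the first claim.

Next, $\sqrt{Et}\le d/2+\bar pt/2$, so $X_t\ge1-d/2-\bar pt/2+U_t$. At time $\theta$, this lower process has the same law as the steady-flow process. Conditioned to end at $\xi>0$, the two are Brownian bridges started at $1-d/2$ and at $1$. A bridge started at $y>0$ stays positive with probability $1-e^{-y\xi/\theta}$. This is concave in $y$ and vanishes at $y=0$, which gives (6). ∎

Shaping can thus at most double the arrival probability. Its effect on the erasure probability can be far larger.

## III. Conic Waveforms

### A. Ground states with unit mean

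Consider the operator

$$H_{\alpha,\delta}=-\frac{\mathrm d^2}{\mathrm dy^2}+\frac\alpha2(y-1)+\frac\delta4(y-1)^2 \tag{7}$$

on $(0,\infty)$, with a Dirichlet condition at $0$. Let $-\omega=-2.338107\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$, and set

$$\alpha_0=\frac{16\omega^3}{27}=7.5744\ldots,\qquad\chi_0=\frac{\alpha_0}4,\qquad\delta_*=\frac{64}{\pi^2}.$$

**Lemma 1.** *For each $\delta\in[0,\delta_*]$, there is a unique positive $\alpha=\alpha(\delta)\ge\delta$ for which the normalized ground state $\psi$ of $H_{\alpha,\delta}$ satisfies $\int y\psi^2\,\mathrm dy=1$. The difference $\alpha(\delta)-\delta$ decreases continuously and strictly from $\alpha_0$ to $0$. The ground-state eigenvalue $\chi=\chi(\delta)$ satisfies $\chi(0)=\chi_0$, and throughout the range*

$$\chi\le2.2,\qquad6.3\le\alpha\le8.8. \tag{8}$$

*Proof.* See Appendix A. ∎

For $\delta<0$, we set $\alpha(\delta)=\alpha_0$ and $\chi(\delta)=\chi_0$.

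### B. The family

Let $\lambda_*>0$ solve $\lambda_*(1+\lambda_*)=\delta_*\theta^2$. For $-1<\lambda<\lambda_*$, define

$$\delta=\frac{\lambda(1+\lambda)}{\theta^2},\qquad x(t)=\sqrt{1+\lambda-\lambda(1-t/\theta)^2},\qquad w(t)=\frac{\theta-t}{(1+\lambda)\,x(t)}. \tag{9}$$

With $\alpha=\alpha(\delta)$, the *conic waveform* is

$$p_\lambda(t)=(\alpha-\delta)\,w(t). \tag{10}$$

Differentiation gives

$$x'=\delta w,\qquad w'=-x^{-3}. \tag{11}$$

Hence $p_\lambda$ decreases in time and vanishes at the deadline. For $\lambda\ne0$, its displacement $\int_0^tp_\lambda$ is proportional to $x(t)-1$. The displacement curve is therefore an arc of an ellipse when $\lambda>0$ and of a hyperbola when $\lambda<0$. At $\lambda=0$ it is a parabola.

The energy of $p_\lambda$ decreases continuously and strictly from $\infty$ to $0$ as $\lambda$ increases. Indeed, for $\lambda\ge0$ both factors in (10) decrease with $\lambda$. For $\lambda<0$, so do both terms of $p_\lambda=\alpha_0w+|x'|$. Each $E>0$ thus determines one $\lambda$, and $\lambda\ge0$ exactly when

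$$E\le E_0:=\alpha_0^2\theta^3/3.$$

Put $N=\int_0^\theta x^{-2}\,\mathrm dt$ and $M=\|w\|^2$. At $\lambda=0$ these are $\theta$ and $\theta^3/3$. Otherwise, direct integration and (11) give

$$N=\begin{cases}\operatorname{arsinh}\sqrt\lambda\,/\sqrt\delta,&\lambda>0,\\[2pt]\arcsin\sqrt{-\lambda}\,/\sqrt{-\delta},&\lambda<0,\end{cases}\qquad\delta M=N-\frac\theta{1+\lambda}. \tag{12}$$

Finally, define

$$\hat\varepsilon(\theta,E)=(1+\lambda)^{1/4}\exp\!\left(-\tfrac14\alpha^2M-\chi N\right). \tag{13}$$

### C. The energy–deadline–reliability law

**Theorem 1 (Conic law).** *Let $\theta>0$ and $E>0$, and let $p_\lambda$ be the conic waveform of energy $E$.*

1. *The optimum satisfies $\varepsilon^*\ge\hat\varepsilon/\sqrt2$.*
2. *If $E\le E_0$ or $d\ge8/5$, then $\varepsilon[p_\lambda]\le3.5\,\hat\varepsilon$.*
3. *Let $p^\circ$ be the steady flow when $d<8/5$, and $p_\lambda$ otherwise. Then*
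$$\varepsilon^*(\theta,E)\le\varepsilon[p^\circ]\le5\,\varepsilon^*(\theta,E). \tag{14}$$
4. *If $E\le E_0$ and $\rho=\delta/(\alpha-\delta)$, then every waveform $p$ satisfies*
$$\varepsilon[p]\ge\hat\varepsilon\,\exp\!\left[\frac\rho4\|p-p_\lambda\|^2-\frac{1+\rho}4\big(\|p\|^2-E\big)\right]. \tag{15}$$

*Proof.* Parts 1 and 4 are proved in Appendix B, and part 2 in Appendix C. Part 3 follows from (6) when $d<8/5$. Otherwise it follows from parts 1 and 2, since $3.5\sqrt2<5$. ∎

In a frame that moves with the fluid, a decelerating flow is a decelerating receiver. Among molecules that have not yet arrived, the deceleration penalizes those far from the receiver, so the survivors are confined where absorption is likely. The conic uses this confinement efficiently. Roughly, $x(t)$ is the width of the surviving population, and $N$ counts its relaxation times.

## IV. Deadline and Energy Regimes

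### A. Long deadlines

Without flow, the erasure probability is of order $\theta^{-1/2}$. We ask what it costs to improve this exponent. Let $E^*(\theta,\varepsilon)=\inf\{E:\varepsilon^*(\theta,E)\le\varepsilon\}$, and define $E_{\rm st}$ in the same way for steady flow.

For $\nu>1$, let $z_\nu>0$ be the largest zero of the parabolic cylinder function $D_\nu$. For integer $\nu$, it is the largest zero of the Hermite polynomial $\mathrm{He}_\nu$. Thus $z_2=1$ and $z_3=\sqrt3$.

**Theorem 2 (Cost of a decay exponent).** *Fix $\nu>1$. As $\theta\to\infty$,*

$$E^*(\theta,\theta^{-\nu/2})=\tfrac12z_\nu^2\log\theta+O(1),\qquad E_{\rm st}(\theta,\theta^{-\nu/2})\sim2(\nu-1)\log\theta, \tag{16}$$

*and $\frac12z_\nu^2<2(\nu-1)$. Moreover, any waveforms with $\varepsilon[p]=O(\theta^{-\nu/2})$ and $\|p\|^2\le\frac12z_\nu^2\log\theta+O(1)$ satisfy*

$$\int_0^\theta\Big(p(t)-\frac{z_\nu}{\sqrt{1+2t}}\Big)^2\mathrm dt=O(1). \tag{17}$$

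*Proof.* See Appendix D. ∎

The exponent attained by a square-root displacement is classical [8]. Theorem 2 shows that no waveform attains it more cheaply, beyond a bounded amount of energy, and that the shape is forced. For erasure probability $1/\theta$, steady flow needs asymptotically four times the optimal energy.

### B. Large energies

**Theorem 3 (Gain from tapering).** *Fix $\theta>0$, and let $\kappa=\pi(\omega/3)^{3/2}=2.161\ldots$. As $d\to\infty$,*

$$\varepsilon^*\asymp d^{-1/4}\exp\!\left[-\frac{(d-1)^2}{4\theta}-\kappa\sqrt d\right],\qquad\varepsilon_{\rm st}\asymp d^{-2}\exp\!\left[-\frac{(d-1)^2}{4\theta}\right]. \tag{18}$$

*The implied constants may depend on $\theta$.*

*Proof.* See Appendix D. ∎

In this regime $p_\lambda$ is almost constant until a final fraction of the episode, of order $d^{-1/2}$, during which it falls to zero. The constant $\kappa$ does not depend on the deadline.

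### C. Analytical illustration

At $E=E_0$, the conic waveform is the linear ramp $\alpha_0(\theta-t)$, and $\hat\varepsilon=\exp(-E_0/4-\chi_0\theta)$. For $\theta\ge1$, Theorem 1 and (5) give

$$\frac{\varepsilon_{\rm st}}{\varepsilon^*}\asymp\theta^{-7/2}e^{c_0\theta},\qquad c_0=\Big(\frac14+\frac1{2\sqrt3}\Big)\alpha_0\approx4.08.$$

Table I collects the regimes. The separations from steady flow are asymptotic, and at moderate parameters the gain may be smaller than the factor five in (14).

**Table I. Shaping regimes**

| Regime | Near-optimal flow | Displacement | $\log(\varepsilon_{\rm st}/\varepsilon^*)$ |
|---|---|---|---|
| $d\le8/5$ | steady | line | at most $\log5$ |
| $E\asymp\log\theta$, $\theta\to\infty$ | close to $t^{-1/2}$ | ellipse | of order $\log\theta$ |
| $E=E_0$, $\theta\to\infty$ | linear ramp | parabola | $\sim c_0\theta$ |
| $E\to\infty$, $\theta$ fixed | steady, then tapered | hyperbola | $\sim\kappa\sqrt d$ |

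### D. The fast–slow allocation

For a strictly increasing fast capacity, every allocation below a maximizer of the slow rate is Pareto-dominated. Theorem 2 locates the maximizers when the coupling $\Gamma\eta$ grows as a power of the deadline.

**Corollary 1 (End of complementarity).** *Fix $\nu>1$, let $\Gamma\eta=\theta^{\nu/2}$, and let $\theta\to\infty$. Every maximizer $a_c$ of (4) satisfies*

$$\eta a_c\sim\tfrac12z_\nu^2\log\theta,\qquad\beta\Gamma-S(a_c)\sim\beta a_c.$$

*If only steady flow is allowed, the same statements hold with $2(\nu-1)$ in place of $\frac12z_\nu^2$.*

*Proof.* The energy $E_c=\eta a_c$ minimizes

$$\mathcal L(E)=\frac\eta\beta\,[\beta\Gamma-S(E/\eta)]=E+(\Gamma\eta-E)\,\varepsilon^*(\theta,E).$$

Comparison with $E_1=E^*(\theta,\theta^{-\nu/2})+1$ gives $E_c\le\mathcal L(E_c)\le E_1+1$. It follows that $\varepsilon^*(\theta,E_c)=O(\theta^{-\nu/2}\log\theta)$. Hence $E_c\ge E^*(\theta,\theta^{-\nu'/2})$ for each $\nu'\in(1,\nu)$ and all large $\theta$. Apply (16) and let $\nu'\uparrow\nu$. The steady case is identical. ∎

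Both the maximizing allocation and the shortfall from the ideal rate $\beta\Gamma$ shrink by the asymptotic factor $4(\nu-1)/z_\nu^2$.

## V. Biological Interpretation

A pressure step applied to a semi-infinite, diffusively relaxing medium drives a boundary flux proportional to $t^{-1/2}$. By Theorem 2, this is also the time course required for efficient delivery at long normalized deadlines. Passive poroelastic relaxation, of the general kind involved in plant signaling [2], can therefore produce an efficient waveform without a controller. This observation does not show that plants are optimized. Their flows vary in space, and long-distance transport need not lie in this regime.

The erasure probability is also the expected fraction of molecules left in the channel at the deadline. The model of [1] assumes a reset between episodes. Theorem 1 gives the energy cost of approximating that reset by flow into the receiver alone.

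## VI. Conclusion

For one-dimensional drift diffusion with a quadratic transport cost, a linear or conic displacement curve attains the least erasure probability to within a factor of five, at every deadline and energy. Parabolic cylinder zeros set the cost of reliability at long deadlines. An Airy zero sets the gain over steady flow at large energies.

We have not identified the exact minimizer in (3) or proved that it is unique. Nor have we proved that the optimized slow rate (4) has a single peak, as the steady-flow rate does in [1]. A free baseline flow and a spherical receiver are further natural cases.

## Appendix A. Proof of the Ground-State Lemma

Put $A=\alpha-\delta$. The potential in (7) equals $Ay/2+\delta y^2/4$ minus the constant $A/2+\delta/4$. For $A,\delta\ge0$, not both zero, let $\Lambda(A,\delta)$ be the lowest eigenvalue for the potential $Ay/2+\delta y^2/4$. Let $m(A,\delta)$ be the mean of the squared ground state.

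The eigenvalue is simple, so $m=2\,\partial_A\Lambda$. By the variational principle, $\Lambda$ is concave and continuous. Its derivative in $A$, and hence $m$, is therefore continuous.

The mean is strictly decreasing in each argument. To see this, take two potentials whose difference $V_2-V_1$ is strictly increasing, with positive ground states $\psi_1,\psi_2$. The Wronskian $\psi_2'\psi_1-\psi_1'\psi_2$ vanishes at $0$ and $\infty$. Its derivative is $(V_2-V_1-\Lambda_2+\Lambda_1)\psi_1\psi_2$, which is first negative and then positive. The Wronskian is therefore negative, so $\psi_2/\psi_1$ decreases and $\psi_2^2$ has the smaller mean.

The two boundary cases are explicit.

- For $\delta=0$, the Airy equation gives $\Lambda=\omega(A/2)^{2/3}$ and $m=(\alpha_0/A)^{1/3}$.
- For $A=0$, the ground state is proportional to $ye^{-\sqrt\delta\,y^2/4}$, with $\Lambda=\frac32\sqrt\delta$ and $m=(\delta_*/\delta)^{1/4}$.

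Thus $m(A,\delta)=1$ has a unique solution $A(\delta)$ for $0\le\delta\le\delta_*$. It decreases continuously and strictly from $\alpha_0$ to $0$. These formulas also give $\chi(0)=\chi_0$ and $\chi(\delta_*)=12/\pi-16/\pi^2<2.2$.

To prove (8), let $J=\int\psi'^2$ and let $\sigma^2$ be the variance of $\psi^2$. Since the mean is one, $\chi=J+\delta\sigma^2/4$. Stationarity of the Rayleigh quotient under dilations gives $\alpha=4J-\delta\sigma^2=8J-4\chi$.

Testing $H_{\alpha_0,0}$ with $\psi$ gives $J\ge\chi_0$. Testing $H_{\alpha,\delta}$ with the ground state at $\delta_*$ gives $\chi\le\chi(\delta_*)$. Therefore

$$6.3<8\chi_0-8.8\le\alpha\le4\chi\le8.8.\qquad∎$$

## Appendix B. Proof of the Converse

We write $\mathbb E[F;\mathcal A]$ for $\mathbb E[F\mathbf 1_{\mathcal A}]$. The path laws for waveforms $p$ and $q$ have relative entropy $\|p-q\|^2/4$. By Pinsker's inequality, $\varepsilon[p]$ is continuous on $L^2$. It therefore suffices to treat $p\in C^1$ with $p(\theta)=0$.

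### 1. Two lemmas

**Lemma 2 (Moving frame).** *Let $p\in C^1$ with $p(\theta)=0$. Let $x\in C^2$ be any positive function with $x(0)=1$ and $x'(\theta)=0$. Put $b=p+x'$, $s(t)=\int_0^tx^{-2}$, and $N=s(\theta)$. Regard $f=-x^3b'$ and $g=-x^3x''$ as functions of $s$. Then*

$$\varepsilon[p]=e^{-\|b\|^2/4}\,\mathbb E\Big[e^{\frac12\int_0^\theta b'U\,\mathrm dt};\ x+U>0\text{ on }[0,\theta]\Big], \tag{19}$$

$$\varepsilon[p]=\sqrt{x(\theta)}\;e^{-\|b\|^2/4}\,\mathbb E\Big[e^{-\int_0^N(\frac12fU+\frac14gU^2)\,\mathrm ds};\ 1+U>0\text{ on }[0,N]\Big]. \tag{20}$$

*Proof.* We have $X_t=x(t)-\int_0^tb+U_t$. The Cameron–Martin formula removes the drift $-b$ and inserts the weight $\exp(-\frac12\int b\,\mathrm dU-\frac14\|b\|^2)$. Integration by parts, with $b(\theta)=U_0=0$, gives (19).

In the clock $s$, the process $V=U/x$ solves $\mathrm dV=-kV\,\mathrm ds+\sqrt2\,\mathrm d\widetilde W$, where $k=xx'$ and $\widetilde W$ is a standard Brownian motion. The exponent in (19) becomes $-\frac12\int fV\,\mathrm ds$, and the event becomes $1+V>0$. By Girsanov's theorem, the density of the law of $V$ with respect to that of $U$ is

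$$\exp\Big(-\frac12\int_0^NkU\,\mathrm dU-\frac14\int_0^Nk^2U^2\,\mathrm ds\Big).$$

Now $\mathrm dk/\mathrm ds=k^2-g$, $k(N)=0$, and $\int_0^Nk\,\mathrm ds=\log x(\theta)$. Itô's formula for $kU^2$ reduces the density to $\sqrt{x(\theta)}\exp(-\frac14\int gU^2\,\mathrm ds)$. This gives (20). ∎

**Lemma 3.** *For $\delta\in[0,\delta_*]$, $N>0$, and every continuous $f$,*

$$\mathbb E\Big[e^{-\int_0^N(\frac12fU+\frac14\delta U^2)\,\mathrm ds};\ 1+U>0\text{ on }[0,N]\Big]\ge e^{-\chi(\delta)N}. \tag{21}$$

*Proof.* For $y>0$, let $Y=y+U$ and

$$u(y)=\mathbb E\Big[e^{-\int_0^N(\frac12f(Y-1)+\frac14\delta(Y-1)^2)\,\mathrm ds};\ Y>0\text{ on }[0,N]\Big].$$

The function $u$ is log-concave. On a finite time grid this follows from Prékopa's theorem, and dominated convergence passes it to the limit.

Let $\psi$ and $\alpha$ be as in Lemma 1, and let $\mathcal V$ be the potential in (7). By the Feynman–Kac formula,

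$$e^{\chi N}\,\frac{\psi(Y_N)}{\psi(y)}\,e^{-\int_0^N\mathcal V(Y)\,\mathrm ds}\,\mathbf 1\{Y>0\text{ on }[0,N]\}$$

is the density of a Markov law $\mathbb P_y^\psi$ with invariant density $\psi^2$. Changing to this law and applying Jensen's inequality gives

$$\log u(y)\ge-\chi N+\mathbb E_y^\psi\Big[\log\psi(Y_0)-\log\psi(Y_N)-\frac12\int_0^N(f-\alpha)(Y-1)\,\mathrm ds\Big].$$

Average over $y$ with density $\psi^2$. All terms are integrable, because $\psi$ vanishes linearly at $0$ and decays faster than exponentially. The process is now stationary with mean one, so the bracket has mean zero. Concavity of $\log u$ then gives

$$\log u(1)\ge\int\psi^2\log u\,\mathrm dy\ge-\chi N.\qquad∎$$

### 2. The case $\lambda\ge0$

Apply Lemma 2 with the frame $x$ from (9). By (11), $g\equiv\delta$. Lemma 3 gives

$$\varepsilon[p]\ge(1+\lambda)^{1/4}\exp\big(-\tfrac14\|p+x'\|^2-\chi N\big).$$

Here $x'=\rho p_\lambda$ and $(1+\rho)^2E=\alpha^2M$. Expanding the square,

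$$\|p+\rho p_\lambda\|^2=\alpha^2M+(1+\rho)(\|p\|^2-E)-\rho\|p-p_\lambda\|^2.$$

This proves (15). In particular, $\varepsilon^*\ge\hat\varepsilon$ in this case.

### 3. The case $\lambda<0$

Now $\rho<0$, so the last term above has the wrong sign. We instead adapt the frame to the competing waveform. Write

$$\lambda=-\sin^2\varphi,\qquad\Omega=\sqrt{-\delta}=\frac{\sin\varphi\cos\varphi}\theta,\qquad\gamma=\frac{\Omega^2}{\alpha_0+\Omega^2},$$

with $0<\varphi<\pi/2$. Then $\Omega N=\varphi$, $x'=-\gamma p_\lambda$, and $(1-\gamma)^2E=\alpha_0^2M$. By (11) and (12),

$$(\gamma d)^2=\theta\|x'\|^2=\sin^2\varphi-\frac{\theta\varphi^2}N=\sin^2\varphi-\varphi\sin\varphi\cos\varphi\le1-\cos\varphi. \tag{22}$$

The inequality uses $\varphi\ge\sin\varphi$.

Let $\|p\|^2\le E$. Replace $p$ by the nonincreasing rearrangement of $|p|$, and add a nonnegative constant to make its energy $E$. Neither step decreases $\int_0^tp$ at any time, so neither increases $\varepsilon[p]$. By approximation, we may also assume $p\in C^1$ and $p(\theta)=0$.

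Use the frame

$$\tilde x(t)=1-\gamma\int_0^tp,$$

with clock $\tilde s$ and total clock time $\tilde N$. By Cauchy–Schwarz and (22),

$$\tilde x(t)\ge1-\gamma d\ge1-\sqrt{1-\cos\varphi}\ge\tfrac12\cos\varphi.$$

Since $\tilde x$ is convex, $g\le0$ in (20). Dropping the term in $g$ and applying Lemma 3 with $\delta=0$ yields

$$\varepsilon[p]\ge\sqrt{\tfrac12\cos\varphi}\;\exp\big(-\tfrac14(1-\gamma)^2E-\chi_0\tilde N\big). \tag{23}$$

It remains to show $\tilde N\le N$. Consider the planar curve

$$\zeta(t)=\tilde x(t)\exp\big(i\varphi\,\tilde s(t)/\tilde N\big).$$

It starts at $1$ and ends on the ray of angle $\varphi$, so its length is at least $\sin\varphi$. By Cauchy–Schwarz,

$$\sin^2\varphi\le\theta\int_0^\theta|\zeta'|^2\,\mathrm dt=\theta\|\tilde x'\|^2+\frac{\theta\varphi^2}{\tilde N}=(\gamma d)^2+\frac{\theta\varphi^2}{\tilde N}.$$

Comparison with (22) gives $\tilde N\le N$. Since $\sqrt{\cos\varphi}=(1+\lambda)^{1/4}$, inequality (23) gives $\varepsilon[p]\ge\hat\varepsilon/\sqrt2$. ∎

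## Appendix C. Proof of Achievability

Take $p=p_\lambda$ and the frame $x$ from (9). In Lemma 2 we then have $b=\alpha w$, $f\equiv\alpha$, and $g\equiv\delta$. Below, $\|\cdot\|_+$ is the norm of $L^2(0,\infty)$.

### 1. The case $\lambda\ge0$

Let $\widetilde H=H_{\alpha,\delta}+\alpha/2$. Its potential is at least $\alpha y/2\ge0$. By (8), its lowest eigenvalue is $\tilde\chi=\chi+\alpha/2\le6.6$. Equation (20) gives

$$\varepsilon[p_\lambda]/\hat\varepsilon=e^{\tilde\chi N}\,(e^{-N\widetilde H}\mathbf 1)(1).$$

If $N\le0.14$, this is at most $e^{0.924}<2.52$. Otherwise, split $N$ into intervals of lengths $0.04$, $N-0.14$, and $0.1$.

- On the first interval, the kernel started at $1$ is dominated by the free heat kernel. Its norm is at most $(8\pi\cdot0.04)^{-1/4}<1$.
- On the second, the semigroup has operator norm $e^{-\tilde\chi(N-0.14)}$.
- On the third, we drop the killing and the quadratic term. A Gaussian integral gives $(e^{-0.1\widetilde H}\mathbf 1)(y)\le\exp(-\alpha y/20+\alpha^2/12000)$. By (8), this function has norm $(10/\alpha)^{1/2}e^{\alpha^2/12000}<1.27$.

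By Cauchy–Schwarz, $\varepsilon[p_\lambda]/\hat\varepsilon\le2.52\times1.27<3.5$.

### 2. The case $\lambda<0$ and $d\ge8/5$

Keep the notation $\varphi,\Omega,\gamma$. Put $R(s)=\Omega^{-1}\sin\Omega s$, which is increasing on $[0,N]$, and $r=N-s(t)$. Integrating $x^{-2}$ gives

$$\theta-t=\cos^2\!\varphi\;\frac{\tan\Omega r}\Omega,\qquad x(t)=\frac{\cos\varphi}{\cos\Omega r},\qquad b(t)=\frac{\alpha_0R(r)}{\cos\varphi}. \tag{24}$$

Consequently, for $t\le\tau$,

$$\tau-t=x(t)\,x(\tau)\,R\big(s(\tau)-s(t)\big). \tag{25}$$

By (22), $\gamma<1/d\le5/8$. Hence $\Omega^2=\alpha_0\gamma/(1-\gamma)<\frac53\alpha_0$, so $\Omega<3.56$. Also,

$$\tfrac35<(1-\gamma)d=\sqrt\theta\,\|b\|\le\theta\,b(0)=\alpha_0R(N)^2\le\alpha_0N^2,$$

so $N>0.28$. We may therefore choose $t_1<t_2$ with $s(t_1)=0.2$ and $s(t_2)=N-0.08$.

Put $n=-b'=\alpha_0x^{-3}$. Let $u(t,\cdot)$ be the density of $x(t)+U_t$, killed at $0$ and weighted by $\exp(-\frac12\int_0^tnU)$. Let $h(\xi)$ be the expected remaining weight, with killing, from position $\xi$ at time $t_2$. By (19) and the Markov property,

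$$\varepsilon[p_\lambda]\le e^{-\alpha_0^2M/4}\,\|u(t_2)\|_+\,\|h\|_+. \tag{26}$$

*Middle interval.* The density has Gaussian decay and solves

$$u_t=u_{\xi\xi}-x'u_\xi-\tfrac12n\,(\xi-x)\,u,\qquad u(t,0)=0.$$

Multiply by $u$ and integrate. The first-order term vanishes. Under the scaling $\xi=xy$, the remaining operator is $-x^{-2}H_{\alpha_0,0}$. Thus $\frac{\mathrm d}{\mathrm dt}\|u\|_+\le-\chi_0x^{-2}\|u\|_+$, and

$$\|u(t_2)\|_+\le e^{-\chi_0(N-0.28)}\|u(t_1)\|_+\le1.7\,e^{-\chi_0N}\|u(t_1)\|_+.$$

*Initial interval.* Given $U_{t_1}=y$, the integral $\int_0^{t_1}nU$ is Gaussian with mean $By/t_1$ and variance $2K$, where

$$B=\int_0^{t_1}t\,n(t)\,\mathrm dt,\qquad K=2\iint_{0<t<\tau<t_1}n(t)\,n(\tau)\,\frac{t\,(t_1-\tau)}{t_1}\,\mathrm dt\,\mathrm d\tau.$$

Using $n\,\mathrm dt=\alpha_0\,\mathrm ds/x$, identity (25), and $\Omega<3.56$, we obtain

$$B=\alpha_0\frac{1-\cos(0.2\,\Omega)}{\Omega^2}\ge0.145,\qquad\frac{B\,x(t_1)}{t_1}=\alpha_0\frac{\tan(0.1\,\Omega)}\Omega\le0.792,$$

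$$K=2\alpha_0^2\iint_{0<s<\bar s<0.2}\frac{R(s)\,R(0.2-\bar s)}{R(0.2)}\,\mathrm ds\,\mathrm d\bar s\le\frac{\alpha_0^2(0.2)^3}3\le0.154.$$

Drop the killing and bound the Gaussian density by its maximum. This gives

$$u(t_1,\xi)\le(4\pi t_1)^{-1/2}\exp\Big[\frac K4-\frac{B\,(\xi-x(t_1))}{2t_1}\Big].$$

Hence

$$\|u(t_1)\|_+^2\le\frac{\exp[K/2+Bx(t_1)/t_1]}{4\pi B}<1.15^2.$$

*Final interval.* Dropping the killing again gives

$$h(\xi)\le\exp\Big[-\tfrac12b(t_2)\,(\xi-x(t_2))+\tfrac14\int_{t_2}^\theta b^2\,\mathrm dt\Big].$$

By (24), $b(t_2)\ge0.597/\cos\varphi$. On $[t_2,\theta]$ we also have $bx=\alpha_0\Omega^{-1}\tan\Omega r\le0.624$. Therefore $\int_{t_2}^\theta b^2\,\mathrm dt=\int(bx)^2\,\mathrm ds\le0.032$, and

$$\|h\|_+^2\le\frac{e^{0.624+0.016}}{0.597}\cos\varphi<1.785^2\cos\varphi.$$

Substituting the three estimates into (26),

$$\varepsilon[p_\lambda]\le1.7\times1.15\times1.785\;\hat\varepsilon<3.5\,\hat\varepsilon.\qquad∎$$

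## Appendix D. Proofs of the Limit Theorems

### 1. Proof of Theorem 2

The function $D_\nu$ is the decaying solution of $-D_\nu''+\frac14u^2D_\nu=(\nu+\frac12)D_\nu$. Thus $\nu+\frac12$ is the lowest Dirichlet eigenvalue of $-\partial_y^2+\frac14(z_\nu+y)^2$ on $(0,\infty)$. This potential strictly exceeds $\frac14y^2+\frac14z_\nu^2$, whose lowest eigenvalue is $\frac32+\frac14z_\nu^2$. Hence $z_\nu^2<4(\nu-1)$. The formula for $E_{\rm st}$ follows from (5).

Let $\mu$ be the mean of the density proportional to $D_\nu(z_\nu+u)^2$ on $u>0$. Then $D_\nu(z_\nu+\mu y)$ is proportional to the unit-mean ground state of $H_{\alpha,\delta}$, with

$$\delta=\mu^4,\qquad\alpha-\delta=\mu^3z_\nu,\qquad\chi=\mu^2\big(\nu+\tfrac12\big)-\frac{\alpha^2}{4\delta}.$$

Since $\alpha-\delta>0$, the monotonicity in Appendix A gives $\delta<\delta_*$.

Keep this $\delta$ fixed as $\theta\to\infty$, so that $\lambda=\mu^2\theta+O(1)$. By (12), $\mu^2N=\frac12\log\theta+O(1)$ and $M=N/\delta+O(1)$. Substitution in (10) and (13) gives

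$$\|p_\lambda\|^2=\tfrac12z_\nu^2\log\theta+O(1),\qquad\hat\varepsilon\asymp\theta^{-\nu/2}.$$

The constant $\rho>0$ in (15) does not depend on $\theta$. That inequality therefore gives the lower bound on $E^*$ in (16). It also gives $\|p-p_\lambda\|=O(1)$ for the waveforms in (17). Uniformly on $[0,\theta]$, (9) and (10) give

$$p_\lambda(t)=\frac{z_\nu}{\sqrt{\mu^{-2}+2t}}\Big[1+O\Big(\frac{1+t}\theta\Big)\Big].$$

So $p_\lambda$ is within $O(1)$ of $z_\nu/\sqrt{1+2t}$ in $L^2$, which proves (17).

For the upper bound on $E^*$, Theorem 1 gives $\varepsilon[p_\lambda]\asymp\theta^{-\nu/2}$, and we must remove the constant factor. By Prékopa's theorem, applied as in Lemma 3, the function $c\mapsto-\log\varepsilon[c\,p_\lambda]$ is convex. It rises by $\frac12(\nu-1)\log\theta+O(1)$ between $c=0$ and $c=1$. Taking $c=1+C/\log\theta$ raises it further by at least $\frac12C(\nu-1)-o(1)$, at an additional energy $O(1)$. A sufficiently large fixed $C$ completes the proof. ∎

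### 2. Proof of Theorem 3

The steady-flow estimate is (5). For fixed $\theta$, letting $d\to\infty$ sends $c=\cos\varphi$ to zero. By (22) and the definition of $\gamma$,

$$\gamma d=1-\tfrac\pi4c+O(c^2),\qquad\gamma=\frac{c^2}{\alpha_0\theta^2}\,[1+O(c^2)].$$

Hence $d=\alpha_0\theta^2c^{-2}[1+O(c)]$. The two terms in the exponent of (13) are

$$\frac{\alpha_0^2M}4=\frac{(d-\gamma d)^2}{4\theta}=\frac{(d-1)^2}{4\theta}+\frac\pi8\sqrt{\alpha_0d}+O(1),$$

$$\chi_0N=\frac{\alpha_0}4\cdot\frac{\theta\varphi}{c\,\sin\varphi}=\frac\pi8\sqrt{\alpha_0d}+O(1).$$

The prefactor is $\sqrt c\asymp d^{-1/4}$, and $\frac\pi4\sqrt{\alpha_0}=\kappa$. Theorem 1 gives $\varepsilon^*\asymp\hat\varepsilon$, which proves (18). ∎
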